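\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\indep}{\perp\!\!\!\perp}

\title{Short proofs of identifiability for nonignorable nonresponse data
with categorical instruments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the identification of a nonignorable response mechanism by an
instrument that may take only a few values. Beppu and Morikawa proved that a
response model with a monotone link is identifiable when the respondents'
outcome distribution has a monotone likelihood ratio. We prove this theorem
with one pointwise inequality, which identifies the intercept and the slope
together and covers discrete and continuous outcomes at once. The argument
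needs no auxiliary lemma and leaves the continuity and common-support
assumptions unused. We also reprove their other theorem, that completeness is
equivalent to identifiability for categorical data, replacing a construction
in polar coordinates and a three-case analysis by one explicit formula.
\end{abstract}

\section{Introduction}

When the chance of observing an outcome depends on the outcome itself,
different populations can produce the same observed data. Identifiability
must therefore be settled before anything is estimated. A standard remedy is
an instrument, or shadow variable: a covariate that is related to the outcome
but is excluded from the response mechanism.

Existing results differ in what they assume about the response mechanism and
the outcome distribution. \citet{dh2010} and \citet{miao2019} left the former
nonparametric and imposed completeness on the latter. An instrument with
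finitely many values cannot provide completeness for a continuous outcome. One
may then settle for bounds \citep{chen2026} or restrict the response
mechanism. \citet{wang2014} took the second route, combining a monotone link
with a monotone likelihood ratio for the complete data. \citet{beppu2023}
placed the likelihood ratio condition on the respondents, where it can be
checked. This is their main result, Theorem~3.5. Their Theorem~3.4 adds that
completeness is necessary and sufficient when the outcome and the instrument
are both categorical. We know of no later proof of either theorem.

The original proof of the main result studies the difference $K$ of two
inverse response probabilities in three stages. It first locates a root of
$K$, assuming that the slopes differ. It then splits an integral at that root
and bounds the two parts, which identifies the slope. A separate monotonicity
argument identifies the intercept. The proof is written for an outcome
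supported on the whole real line; for a discrete outcome, $K$ need not have a
root in the support. The original proof of the categorical result solves a
nonlinear system by polar coordinates and a quadratic equation, and treats
outcomes with two, three, and at least four levels separately.

In this paper, we give short, self-contained proofs of both theorems. For the
main result, we separate the values that a bounded version of the likelihood
ratio takes on $\{K\le0\}$ and on $\{K\ge0\}$. This is possible whether or not
$K$ has a root or changes sign, so one inequality replaces all three stages.
For the categorical result, we write down two indistinguishable response
mechanisms directly.

The underlying principles are classical. The function $K$ and its comparison
with a threshold for the likelihood ratio appear in \citet{beppu2023}.
Sign-change arguments under a monotone likelihood ratio go back to
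\citet{karlin1956}; see \citet{orrillo2026} for recent strict versions.
Integrating a product of two factors of equal sign is the device in the usual
proof of the Neyman--Pearson lemma. The linear equation for the inverse
response probability and the sufficiency of completeness are found in
\citet{dh2010} and \citet{miao2019}. Null-space arguments for necessity are
used by \citet{newey2003} in instrumental regression and by \citet{tikka2024}
in another categorical missing data model.

Section~\ref{sec:setup} fixes the notation. Section~\ref{sec:id} states the
conditions and the two theorems, and Section~\ref{sec:conc} concludes. The
proofs are in the Appendix.

\section{Basic setup}\label{sec:setup}

\subsection{Observed likelihood}

The covariate $\bm{x}=(\bm{u},\bm{z})$ is always observed, and the real
outcome $y$, with support $\mathcal{S}_y$, is observed only when $\delta=1$.
Densities in $y$ refer to any $\sigma$-finite measure, written $dy$, so
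integrals include sums. Put
\[
f(y\mid\bm{x})=p(y\mid\bm{x},\delta=1),\qquad
\pi(\bm{u},y)=P(\delta=1\mid\bm{x},y)\in(0,1].
\]
The instrument $\bm{z}$ is absent from $\pi$ by condition (C1) below. The
distribution of the observed data determines, and is determined by,
$p(\bm{x})$ and $\varphi(y,\bm{x})=\pi(\bm{u},y)\,p(y\mid\bm{x})$. Since
$\varphi=f(y\mid\bm{x})P(\delta=1\mid\bm{x})$ and $\varphi/\pi$ integrates to
one,
\begin{equation}\label{eq:phi}
\varphi(y,\bm{x})
=\frac{f(y\mid\bm{x})}{\int f(t\mid\bm{x})/\pi(\bm{u},t)\,dt}.
\end{equation}
Conversely, every pair $(f,\pi)$ with a finite denominator in \eqref{eq:phi}
comes from a joint distribution: take $p(y\mid\bm{x})=\varphi/\pi$.

\subsection{Equality of observed likelihoods}

Two positive multiples of probability densities coincide exactly when the
multiples and the densities do. Hence $(f,\pi)$ and $(f',\pi')$ give the same
$\varphi(\cdot,\bm{x})$ if and only if
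\begin{equation}\label{eq:key}
f(\cdot\mid\bm{x})=f'(\cdot\mid\bm{x})
\quad\text{and}\quad
\int K(\bm{u},y)f(y\mid\bm{x})\,dy=0,
\qquad\text{where }K=\frac1\pi-\frac1{\pi'}.
\end{equation}

\section{Identifiability}\label{sec:id}

\subsection{Definition of identification}

A parametric model is identifiable if two parameter values that give the same
$\varphi$ almost surely are equal. In the nonparametric problem, the observed
data fix $p(\bm{x})$ and $f$, and the joint distribution is identifiable if
any two response mechanisms that give the same $\varphi$ agree almost surely.
Because $\pi>0$, the null sets for $(\bm{x},y)$ do not depend on $\pi$.

\subsection{Identification conditions}

The conditions are numbered as in \citet{beppu2023}. The first two define an
instrument and completeness.
\begin{itemize}
\item[(C1)] $\bm{z}\indep\delta\mid(\bm{u},y)$, while $\bm{z}$ and $y$ are
dependent given $(\bm{u},\delta=1)$.
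\item[(C2)] If $k(\bm{u},y)$ is square-integrable and
$E[k(\bm{u},y)\mid\bm{x},\delta=1]=0$ almost surely, then $k=0$ almost surely.
\end{itemize}
A categorical variable is one with finitely many values.

\begin{theorem}[{\citealp[Theorem 3.4]{beppu2023}}]\label{thm:cat}
Let $y$ and $\bm{z}$ be categorical and assume (C1). Then (C2) is necessary
and sufficient for identifiability of the joint distribution of
$(y,\bm{u},\bm{z},\delta)$.
\end{theorem}

The proof also shows that, when (C2) fails, every response mechanism with
values in $(0,1)$ is unidentified.

For the main theorem, $f$ has a parameter $\bm{\gamma}$ and $\pi$ has a
parameter $(\bm{\alpha},\bm{\beta})$.
\begin{itemize}
\item[(C3)]
$\pi(\bm{u},y)=\Psi\{h(\bm{u};\bm{\alpha})+g(\bm{u};\bm{\beta})m(y)\}$. The
known functions $\Psi:\mathbb{R}\to(0,1]$ and $m:\mathcal{S}_y\to\mathbb{R}$
are continuous and strictly monotone, and the known maps
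$\bm{\alpha}\mapsto h(\cdot\,;\bm{\alpha})$ and
$\bm{\beta}\mapsto g(\cdot\,;\bm{\beta})$ are injective.
\item[(C4)] The respondents' density $f(y\mid\bm{x};\bm{\gamma})$ determines
$\bm{\gamma}$ and has the same support for all $\bm{x}$.
\item[(C5)] For each $\bm{u}$, there are $\bm{z}_1,\bm{z}_2$ such that
$f(\cdot\mid\bm{u},\bm{z}_1)$ and $f(\cdot\mid\bm{u},\bm{z}_2)$ define
different distributions and their ratio is monotone in $y$, not necessarily
strictly.
\item[(C6)] The denominator of \eqref{eq:phi} is finite almost surely.
\end{itemize}
Functions that agree almost surely are regarded as equal. As in the original
proof, the points in (C5) are understood not to be exceptional: for almost
every $\bm{u}$, (C6) and the equality of observed likelihoods apply at
$\bm{z}_1$ and $\bm{z}_2$. This is automatic for a categorical instrument. For
a continuous one, it holds if the pairs allowed in (C5) have positive product
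probability given $\bm{u}$, or if $\varphi$ is defined and continuous in
$\bm{z}$ throughout the conditional support. Some such reading is needed,
since a conditional density can be redefined on a null set.

\begin{theorem}[{\citealp[Theorem 3.5]{beppu2023}}]\label{thm:main}
Under (C1) and (C3)--(C6), the parameter
$(\bm{\alpha},\bm{\beta},\bm{\gamma})$ is identifiable.
\end{theorem}

Our proof uses neither the continuity in (C3) nor the common support in (C4).

\begin{example}[Support depending on the instrument]
Let $z\in\{0,1\}$, $m(y)=y$, and
$y\mid(\bm{u},z,\delta=1)\sim\mathrm{Unif}(0,1+z)$. The ratio of the density
at $z=0$ to that at $z=1$ falls from $2$ to $0$, and (C6) holds because $y$ is
bounded. The proof therefore identifies every response model of the form (C3),
although the support requirement in (C4) fails.
\end{example}

The core of the proof is that a function $K$ satisfying
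\begin{equation}\label{eq:cross}
K(s)\le0\le K(t)\quad\Longrightarrow\quad s\le t
\end{equation}
cannot have mean zero under both densities in (C5). The next example, which is
not used in the proofs, shows that on a finite support this fact is itself a
consequence of Theorem~\ref{thm:main}.

\begin{example}[Every $K$ satisfying \eqref{eq:cross} occurs]\label{ex:all}
Let $K$ satisfy \eqref{eq:cross} on $y_1<\dots<y_p$, and choose
$y^*\in\mathbb{R}$ such that $K(y_j)$ has the sign of $y_j-y^*$. Put
$\ell(y)=y+\varepsilon(y-y^*)$. For small $\varepsilon>0$ and large $M$, the
prescribed values $W(y_j)=jM$ and $W\{\ell(y_j)\}=jM+K(y_j)$ exceed $1$ and
increase strictly with the argument. They extend to a continuous, strictly
increasing $W:\mathbb{R}\to(1,\infty)$. With $\Psi=1/W$, the mechanisms
$\pi=\Psi\{\ell(y)\}$ and $\pi'=\Psi(y)$ belong to one model of the form (C3),
and $1/\pi-1/\pi'=K$.
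\end{example}

\section{Conclusion}\label{sec:conc}

Both theorems are statements about the linear equation in \eqref{eq:key}. If
the response mechanism is unrestricted, every solution is a difference of two
inverse response probabilities, so identifiability requires completeness.
Under a monotone link, such a difference satisfies \eqref{eq:cross} up to
sign, and two densities with a monotone ratio exclude it.

The two simplifications differ in kind. For Theorem~\ref{thm:cat}, the
original construction is removed altogether. For Theorem~\ref{thm:main}, the
root, the split integral and the separate treatment of the intercept are
removed, while the classical sign-change principle remains and is proved
within the argument. By Example~\ref{ex:all}, any proof of the theorem also
establishes that principle on finite supports.

\begin{thebibliography}{9}

\bibitem[Beppu and Morikawa(2023)]{beppu2023}
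Beppu, K., and Morikawa, K. (2023), ``Verifiable identification condition for
nonignorable nonresponse data with categorical instrumental variables,''
arXiv:2304.02270.

\bibitem[Chen et~al.(2026)]{chen2026}
Chen, H., Simchi-Levi, D., and Xiong, R. (2026), ``AI-generated measurements
for identification and inference with missing data: A weak shadow variable
approach,'' arXiv:2602.16061.

\bibitem[D'Haultf{\oe}uille(2010)]{dh2010}
D'Haultf{\oe}uille, X. (2010), ``A new instrumental method for dealing with
endogenous selection,'' \emph{Journal of Econometrics}, 154, 1--15.

\bibitem[Karlin and Rubin(1956)]{karlin1956}
Karlin, S., and Rubin, H. (1956), ``The theory of decision procedures for
distributions with monotone likelihood ratio,'' \emph{Annals of Mathematical
Statistics}, 27, 272--299.

\bibitem[Miao et~al.(2019)]{miao2019}
Miao, W., Liu, L., Tchetgen Tchetgen, E., and Geng, Z. (2019),
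``Identification, doubly robust estimation, and semiparametric efficiency
theory of nonignorable missing data with a shadow variable,''
arXiv:1509.02556.

\bibitem[Newey and Powell(2003)]{newey2003}
Newey, W. K., and Powell, J. L. (2003), ``Instrumental variable estimation of
nonparametric models,'' \emph{Econometrica}, 71, 1565--1578.

\bibitem[Orrillo(2026)]{orrillo2026}
Orrillo, J. (2026), ``Strictly speaking: Log-supermodularity, single crossing,
and transversality,'' arXiv:2611.38103.

\bibitem[Tikka and Karvanen(2024)]{tikka2024}
Tikka, S., and Karvanen, J. (2024), ``Full law identification under missing
data with categorical variables,'' arXiv:2402.05633.

\bibitem[Wang et~al.(2014)]{wang2014}
Wang, S., Shao, J., and Kim, J. K. (2014), ``An instrumental variable approach
for identification and estimation with nonignorable nonresponse,''
\emph{Statistica Sinica}, 24, 1097--1116.

\end{thebibliography}

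\appendix
\section{Technical Proofs}

The two proofs are independent of each other and rely only on \eqref{eq:key}.

\begin{proof}[Proof of Theorem~\ref{thm:cat}]
Call $k(\bm{u},y)$ \emph{null} if $\int k(\bm{u},y)f(y\mid\bm{x})\,dy=0$ almost
surely. In that case $\bar k=k/\{1+\max_t|k(\bm{u},t)|\}$ is also null, has the
same zeros, and satisfies $|\bar k|<1$.

Suppose that (C2) holds and that $\pi,\pi'$ give the same $\varphi$. By
\eqref{eq:key}, $K$ is null. Applying (C2) to the bounded function $\bar K$
gives $\pi=\pi'$ almost surely.

Suppose that (C2) fails, so that some null $k$ is not almost surely zero. With
$k^{\pm}=\max(\pm k,0)$, set
\[
\pi=\frac1{2+k^+},\qquad \pi'=\frac1{2+k^-}.
\]
Both take values in $(0,1)$, and $1/\pi-1/\pi'=k$. They differ with positive
probability and, by \eqref{eq:key}, give the same $\varphi$.
\end{proof}

For the remark after Theorem~\ref{thm:cat}, let $\pi$ with values in $(0,1)$
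be given, and define instead
$1/\pi'=1/\pi+\bar k\,\min_t\{1/\pi(\bm{u},t)-1\}$. Then $1/\pi'>1$, and
$1/\pi-1/\pi'$ is null and not almost surely zero.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $(\bm{\alpha},\bm{\beta},\bm{\gamma})$ and
$(\bm{\alpha}',\bm{\beta}',\bm{\gamma}')$ give the same $\varphi$. Then
$\bm{\gamma}=\bm{\gamma}'$ by \eqref{eq:key} and (C4). Fix $\bm{u}$ outside a
null set, and let $f_1,f_2$ be the two densities in (C5). By (C6) and
\eqref{eq:key}, $Kf_1$ and $Kf_2$ are integrable and have integral zero. We
work on $\{f_1+f_2>0\}$ and number the densities so that $q=f_2/(f_1+f_2)$ is
nondecreasing.

Put $a=h(\bm{u};\bm{\alpha})-h(\bm{u};\bm{\alpha}')$ and
$b=g(\bm{u};\bm{\beta})-g(\bm{u};\bm{\beta}')$, and suppose that
$(a,b)\ne(0,0)$. Then $a+b\,m(y)$ is strictly monotone or a nonzero constant.
Since $1/\Psi$ is strictly monotone, one of $K$ and $-K$ has the sign of this
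function at every $y$. After replacing $K$ by $-K$ if necessary, we thus have
\[
K(s)\le0\le K(t)\quad\Longrightarrow\quad s\le t
\quad\Longrightarrow\quad q(s)\le q(t).
\]
Let $c=\inf\{q(t):K(t)\ge0\}$, with $\inf\emptyset=1$. Then $q\le c$ where
$K\le0$, and $q\ge c$ where $K\ge0$. Equivalently,
\[
K(y)\{q(y)-c\}>0\qquad\text{whenever }q(y)\ne c.
\]
On the other hand,
\[
\int K\,(q-c)\,(f_1+f_2)\,dy=(1-c)\int Kf_2\,dy-c\int Kf_1\,dy=0.
\]
Hence $q=c$ almost everywhere. The probability densities $f_1$ and $f_2$ are
then proportional, and so equal, contrary to (C5). Thus $a=b=0$ for almost
every $\bm{u}$, and the injectivity in (C3) gives $\bm{\alpha}=\bm{\alpha}'$
and $\bm{\beta}=\bm{\beta}'$.
\end{proof}

\end{document}
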